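# The global minimum of BS-SIM: An exact limit for concave regularization with an unknown link

Claude

*Autonomous unpublished manuscript*

**Abstract:** Fitting a single index model with a concave penalty is a problem in which both the loss and the penalty are nonconvex. We determine its global minimum when $p/n\to\infty$, $\log p=o(n)$, and the number of relevant predictors is $O(n/\log(p/n))$. The relevant predictors may have any sub-Gaussian joint law. The irrelevant ones are i.i.d., sub-Gaussian and independent of everything else, and the link is estimated over a fixed Lipschitz class. We show that the irrelevant predictors act on the fitted index exactly as a controlled Brownian motion, whose running cost is an explicit transform of the penalty. This holds for every concave penalty and does not depend on the loss. Every such control is realized, to any fixed accuracy, by finitely many rounds of marginal screening. For Gaussian predictors we deduce the exact set of distributions attainable by sparse projection pursuit. For Gaussian errors we show that variable selection depends on the product of the SICA shape parameter and the Lipschitz constant of the link class. When the product is small, a suitably tuned and thresholded global minimizer recovers all but a small fraction of the support at the information-theoretic sample size of the i.i.d. design. When it is large, and the coefficients have equal magnitude, no penalty level works at that sample size.

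**MSC 2010 subject classifications:** Primary 62J07; secondary 62G08, 60F10.

**Keywords and phrases:** Single index model, variable selection, SICA, global minimizer, stochastic control, projection pursuit.

## 1. Introduction

Let $Y$ be a response and $X$ a vector of $p$ predictors. In the single index model,

$$Y=f(X^\top\theta_0)+\varepsilon, \tag{1}$$

both the link $f$ and the sparse unit vector $\theta_0$ are unknown. Cheng, Zeng and Zhu [4] proposed BS-SIM, which fits $f$ by cubic B-splines and penalizes $\theta$ by the SICA family of Lv and Fan [14]. A shape parameter $a$ moves this family from the $L_0$ penalty to the LASSO. The estimator is defined as a global minimizer, while the theorems of [4] establish the existence of one good local minimizer in fixed dimension. This leaves open how the estimator itself behaves when $p$ is much larger than $n$, and how that behavior depends on $a$ and on the flexibility of the link.

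Rates of convergence for sparse single index estimators are given in [2, 17]. For concave penalties, Zhang and Zhang [21] bound the error of global minimizers in the linear model, and Loh and Wainwright [13] obtain support recovery under restricted strong convexity. These results give sufficient conditions and do not identify the limit of the optimization problem. More precise analyses of nonconvex penalties have used message passing and replica calculations [22, 12]. Gamarnik and Zadik [9] analyzed the optimal residual for binary coefficients, squared loss and Gaussian predictors. Scarlett and Cevher [19] found information-theoretic thresholds for support recovery when the observation model is known.

The central difficulty is to find out how well irrelevant predictors can be made to fit. Fan, Shao and Zhou [7] studied their maximal linear correlation with the response. An unknown link can exploit the whole distribution of the fitted index, and the question becomes one of projection pursuit. Bickel, Kur and Nadler [3] showed that $k$-sparse projections of Gaussian data look Gaussian when $k\log p=o(n)$, whereas unrestricted projections can have any distribution when $p/n\to\infty$. For dense directions with $p$ proportional to $n$, Montanari and Zhou [15] state a conjectured formula for the optimum. They and Huang, Sellke and Sun [10] describe what certain classes of algorithms can reach.

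In this paper we solve the sparse problem in the critical range, where the model size is of order $n/\log(p/n)$. The predictors are sub-Gaussian, and the irrelevant ones are i.i.d. and independent of the rest. Theorem 1 describes all fits that irrelevant predictors can produce at a given penalty, and shows that a screening algorithm can reproduce each of them. It needs neither a convex loss nor Gaussian predictors. Theorem 2 gives the limit of the global minimum over a Lipschitz class of links. Corollary 3 treats projection pursuit, and Theorem 4 treats variable selection.

Several ingredients are borrowed. We use Maurey's random sparsification [16] and Föllmer's representation of entropy [8]. Entropy constraints on nested groups of variables go back to Derrida [6], and their relation to greedy algorithms is studied in [1]. Our algorithm is a nonlinear version of the successive encoder of Venkataramanan, Sarkar and Tatikonda [20]. The main new observation is that, for a concave penalty, the nested constraints can never be used more profitably than a greedy algorithm uses them.

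Section 2 introduces the estimator, the control problem and the algorithm. Section 3 states the results, Section 4 gives examples, and Section 5 concludes. All proofs are in the Supplementary Material that follows.

## 2. Methods

### 2.1. Link estimation and regularization

Let $(y_i,x_i)$, $i\le n$, be independent copies of $(Y,X)$. Write $\mathbf X$ for the design matrix and $\|z\|_n^2=n^{-1}\sum_i z_i^2$. The relevant predictors are indexed by $S=\{1,\dots,s\}$. Put

$$L=\log(p/n),\qquad m=\frac{n}{2L},\qquad P(\theta)=\frac1m\sum_{j=1}^p\rho\big(\sqrt m\,|\theta_j|\big),$$

where $\rho$ is a concave penalty. The scale $m^{-1/2}$ is natural because the $m$ most correlated irrelevant columns have sample correlation about $m^{-1/2}$ with a given response.

The SICA penalty is $\rho=\mu\rho_a$, where

$$\rho_a(b)=\frac{(a+1)b}{a+b},\qquad \rho_0(b)=I(b>0),\qquad \rho_\infty(b)=b .$$

For finite $a$, this is the penalty of [4] with shape $a/\sqrt m$ and tuning parameter of order $1/m$. SCAD, MCP and bridge penalties are also covered.

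Let $\hat\nu_\theta$ be the empirical distribution of the points $(y_i,x_i^\top\theta)$, and let $\ell(\nu,g)=\int(y-g(z))^2\,\nu(dy,dz)$. Given a class $\mathcal G$ of links, we minimize

$$R(\theta,g)=\ell(\hat\nu_\theta,g)+P(\theta)\qquad\text{over }\|\theta\|_2=1,\ g\in\mathcal G. \tag{2}$$

Throughout, $(\hat\theta,\hat g)$ is any choice whose value is within $o_p(1)$ of the infimum.

Problem (2) differs from that of [4] in two ways. First, all coordinates are penalized, which changes the objective by at most $\rho(\sqrt m)/m\to0$. Second, the links have bounded slope, as do splines with fixed knots and bounded coefficients. Theorem 4(c) shows that this bound matters.

### 2.2. A control problem

Let $\pi$ be a law on $\mathbb R^2$ with finite second moments. A *control started from $\pi$* consists of the following objects on a filtered probability space:

- an $\mathcal F_0$-measurable variable $W=(Y,U)$ with law $\pi$;
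- an $(\mathcal F_t)$-Brownian motion $B$ and a deterministic horizon $T\ge0$;
- a progressively measurable drift $u$ with $E\int_0^Tu_t^2dt<\infty$.

Its endpoint and its cost are

$$Z=B_T+\int_0^Tu_t\,dt,\qquad J(u)=\int_0^T\psi(Eu_t^2)\,dt,\qquad \psi(e)=e\,\rho(e^{-1/2}), \tag{3}$$

with $\psi(0)=0$. For SICA, $\psi(e)=\mu(a+1)e/(1+a\sqrt e)$.

Let $r=\lceil\sqrt m\rceil$ and $S^+=\{1,\dots,s+r\}$. A *pair* $(\beta,u)$ consists of a vector $\beta$ supported on $S^+$ and a control started from the population law of $(Y,X^\top\beta)$. We write $\nu_{\beta,u}$ for the law of $(Y,U+Z)$. The $r$ extra coordinates allow for a few large spurious coefficients, whose contribution need not be Gaussian.

### 2.3. Screening algorithm

A *step control* is specified by an integer $D$, the step $\delta=T/D$, and bounded Lipschitz functions $\phi_1,\dots,\phi_D$. Take a uniform variable $\xi$ and standard normal variables $G_l$, all independent of each other and of $W$. Starting from $H_0=(Y,U,\xi)$, define

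$$\zeta_l=\sqrt\delta\,\phi_l(H_{l-1})+G_l,\qquad H_l=(H_{l-1},\zeta_l).$$

Then $Z=\sqrt\delta\sum_l\zeta_l$ and $J=\delta\sum_l\psi(e_l)$, where $e_l=E\phi_l(H_{l-1})^2$. We require $e_l>0$.

**Algorithm 1** (Iterated screening). The input is $\beta$ and a step control.

1. Split the columns outside $S^+$ into $D$ pools of nearly equal size. Set $v=0$ and $w_i=(y_i,x_i^\top\beta,\xi_i)$, with independent uniform $\xi_i$.
2. For $l=1,\dots,D$, compute $c_i=\phi_l(w_i)$ and put $k_l=\lceil m\delta e_l\rceil$. Let $A_l$ consist of the $k_l$ columns of pool $l$ with the largest values of $\sum_ic_ix_{ij}$. Set $v_j=\sqrt{\delta/k_l}$ for $j\in A_l$, and append $k_l^{-1/2}\sum_{j\in A_l}x_{ij}$ to $w_i$.
3. Return $\beta+v$.

For a fixed step control, this takes $O(np)$ operations.

## 3. Theoretical properties

We use the following conditions as $n\to\infty$.

**(A1)** $p/n\to\infty$, $\log p=o(n)$ and $s=O(m)$. In particular, $m\to\infty$ and $m=o(n)$.

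**(A2)** The predictors $X_j$, $j>s$, are i.i.d. from a fixed sub-Gaussian law with mean zero and variance one, and are independent of $(Y,X_S)$. For some constant $C_0$, we have $EY^4\le C_0$ and $E\exp\{(\omega^\top X_S)^2/C_0\}\le2$ for all unit vectors $\omega$.

**(A3)** The function $\rho$ is fixed, concave and nondecreasing on $[0,\infty)$, with $\rho(0)=0<\rho(1)$.

**(A4)** For some $K\ge1$, $\mathcal G$ is a fixed nonempty subset of the class $\mathcal G_K$ of $K$-Lipschitz functions with $|g(0)|\le K$.

Model (1) is not needed until Section 3.4. We write $d_1,d_2$ for the Wasserstein distances and $\mathrm{KL}$ for relative entropy.

### 3.1. Attainable fits

**Theorem 1.** *Suppose (A1)–(A3) hold.*

*(a) Fix $M,K,\eta>0$. With probability tending to one, for every $\theta$ with $\|\theta\|_2^2+P(\theta)\le M$ there is a pair $(\beta,u)$ with $\beta_S=\theta_S$ such that*

$$d_1(\hat\nu_\theta,\nu_{\beta,u})\le\eta,\qquad \big|\|\beta\|_2^2+T-\|\theta\|_2^2\big|\le\eta,\qquad P(\beta)+J(u)\le P(\theta)+\eta,$$

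*and $\ell(\nu_{\beta,u},g)\le\ell(\hat\nu_\theta,g)+\eta$ for all $g\in\mathcal G_K$.*

*(b) Let $\beta=\beta_n$ be deterministic, of bounded norm and supported on $S^+$, and suppose that the law of $(Y,X^\top\beta)$ converges weakly to $\pi$. For every control $u$ started from $\pi$ and every $\eta>0$, there is a step control for which Algorithm 1 satisfies, with probability tending to one,*

$$d_2\big(\hat\nu_{\beta+v},\operatorname{Law}(Y,U+Z)\big)\le\eta,\qquad\|v\|_2^2=T,\qquad P(v)\le J(u)+\eta .$$

Part (a) restricts every method, including exhaustive search. Part (b) shows that screening meets this restriction. The law of the irrelevant predictors enters only through the $r$ extra coordinates of $\beta$.

### 3.2. Intuition

Suppose that $\kappa m$ irrelevant columns receive the coefficient $b/\sqrt m$. Their sum adds variance $dt=\kappa b^2$ to the index. There are about $e^{\kappa n/2}$ ways to choose these columns, which is enough to give the sum a drift of mean square $e=b^{-2}$. The penalty paid is $\kappa\rho(b)=\psi(e)\,dt$. This explains (3) for a greedy procedure.

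Exhaustive search has more freedom. It can leave some of the entropy of one group of columns unused and spend it on a later group. Now order the groups by decreasing coefficient size. Since $\psi$ is concave, the marginal price of entropy decreases along this order, so postponing its use gains nothing.

### 3.3. The global minimum

Define the deterministic quantity

$$\mathcal R_n=\inf\big\{\ell(\nu_{\beta,u},g)+P(\beta)+J(u):\ g\in\mathcal G,\ \|\beta\|_2^2+T=1\big\}.$$

**Theorem 2.** *Under (A1)–(A4),*

$$\inf R-\mathcal R_n\longrightarrow0\quad\text{in probability.}$$

*Moreover, there is a pair with $\beta_S=\hat\theta_S$ and $\|\beta\|_2^2+T=1+o_p(1)$ such that*

$$\ell(\nu_{\beta,u},\hat g)+P(\beta)+J(u)=\mathcal R_n+o_p(1),\qquad d_1(\hat\nu_{\hat\theta},\nu_{\beta,u})=o_p(1).$$

Thus the estimated relevant coefficients come from a near minimizer of a deterministic problem. In particular, the angle between $\hat\theta$ and $\theta_0$ converges whenever that problem determines it.

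**Remark 1.** The infimum over $u$ reduces to one-dimensional Gaussian integrals. Put $\psi^*(\tau)=\sup_{e\ge0}\{\psi(e)-\tau e\}$. For $\tau_1,\dots,\tau_D>0$ and $\delta=T/D$, let $\Phi_D(y,z)=(y-g(z))^2$ and

$$\Phi_{l-1}(y,z)=-2\tau_l\log E\exp\{-\Phi_l(y,z+\sqrt\delta\,G)/(2\tau_l)\},\qquad G\sim N(0,1).$$

For fixed $\beta,g,T$, the infimum of $\ell+J$ is the infimum of $E\Phi_0(Y,X^\top\beta)+\delta\sum_l\psi^*(\tau_l)$ over $D$ and the $\tau_l$. To see this, use $\psi(e)=\inf_{\tau>0}\{\tau e+\psi^*(\tau)\}$ and the density of step controls. For fixed $\tau_l$, Lemma 5 and the Gibbs variational principle solve the problem on each interval.

The next result concerns pure noise. The distortion–rate function of $Y$ is

$$D_Y(\alpha)=\inf\{E(Y-\hat Y)^2:\ I(Y;\hat Y)\le\alpha\},$$

where $I(\cdot\,;\cdot)$ is mutual information.

**Corollary 3.** *Suppose (A1) and (A2) hold with $s=0$ and a fixed response law $\pi_Y$. Let $k/m\to2\alpha\in(0,\infty)$, so that $k\log(p/k)/n\to\alpha$. Let $\Theta_k$ be the set of $k$-sparse unit vectors.*

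*(a) Suppose the predictors are Gaussian. A law $\nu$ with first marginal $\pi_Y$ is the weak limit in probability of $\hat\nu_\theta$, for some data-dependent $\theta\in\Theta_k$, if and only if*

$$\mathrm{KL}\big(\nu\,\|\,\pi_Y\otimes N(0,1)\big)\le\alpha .$$

*Algorithm 1 reaches every such law to any fixed accuracy.*

*(b) For any predictor law allowed by (A2), any $\eta>0$ and all sufficiently large $K$, the minimum of $\ell(\hat\nu_\theta,g)$ over $\Theta_k\times\mathcal G_K$ is within $\eta$ of $D_Y(\alpha)$ with probability tending to one.*

### 3.4. Variable selection

Now assume model (1), where $f$ is fixed, $\theta_0$ has support $S$, and $\varepsilon\sim N(0,\sigma^2)$ is independent of $X$ with $\sigma>0$. For $A\subset S$ and $\eta\in(0,1)$, let

$$\mathcal I(A)=I(Y;X_A\mid X_{S\setminus A}),\qquad n_\eta=\max_{A\subset S,\ |A|\ge\eta s}\frac{|A|\log(p/s)}{\mathcal I(A)} .$$

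Quantities of this form govern support recovery when the link is known [19].

**Theorem 4.** *Suppose (A1), (A2) and (A4) hold, $s\asymp m$, and $\rho=\mu\rho_a$. Fix $\gamma,\eta\in(0,1)$.*

*(a) Suppose $f\in\mathcal G$, $n\ge(1+\gamma)n_\eta$ and $\sigma^2<\mu<(1+\gamma)\sigma^2$. Let $\hat S=\{j:|\hat\theta_j|>\sqrt{a/(Km)}\}$. There is a constant $C$, depending only on $\gamma,\mu,\sigma,C_0$ and $\sup s/m$, such that $aK\le1/C$ implies*

$$|\hat S\,\triangle\,S|\le C\big(\eta+\sqrt{aK}\big)m+o_p(m).$$

*(b) Suppose all $p$ predictors are i.i.d., the coordinates of $\theta_0$ are permuted uniformly at random, and $n\le(1-\gamma)n_\eta$. Then no selector makes at most $\gamma\eta s/2$ errors with probability tending to one, even if it knows $f$ and the nonzero coefficient values.*

*(c) Suppose $\mathcal G=\mathcal G_K$, $0<a\le\infty$, and $|\theta_{0,j}|=s^{-1/2}$ on $S$. There is $c>0$, depending only on $\eta$ and $C_0$, with the following property. If*

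$$m/s\le c\min(aK,K^2),$$

*then for every $\mu>0$, with probability tending to one, either $\ell(\hat\nu_{\hat\theta},\hat g)\le\eta$ or $|\hat\theta^\top\theta_0|\le\eta$.*

By (a) and (b), when $aK$ is small, ignorance of the link does not change even the leading constant in the sample size for approximate support recovery. In (c) the estimator either nearly interpolates the noise or is nearly orthogonal to the truth. To avoid this, $n$ must be at least of order $\min(aK,K^2)\,s\log(p/s)$. For the LASSO, the extra factor is $K^2$.

**Remark 2.** The proof of (c) uses only one link, which oscillates between two levels $\pm A_0$. A cubic spline with knot spacing $h$ and alternating B-spline coefficients $\pm3A_0$ takes the values $\pm A_0$ at successive knots. It serves equally well, with $K$ of order $1/h$. Adding knots therefore has to be offset by decreasing $a$.

## 4. Examples

**Example 1.** For $a=0$, we have $\psi(e)=\mu e$. The optimal choice in Remark 1 is $\tau_l=\mu$, and $\mathcal R_n$ is the infimum over $\beta$ and $g$ of

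$$\frac{\mu\|\beta\|_0}{m}-2\mu\,E\log E\Big[\exp\Big\{-\frac{(Y-g(X^\top\beta+\sqrt T\,G))^2}{2\mu}\Big\}\,\Big|\,X,Y\Big],$$

where $T=1-\|\beta\|_2^2$. Best subset selection over the irrelevant predictors thus turns least squares into a mixture likelihood.

**Example 2.** For a standard normal response, $D_Y(\alpha)=e^{-2\alpha}$. For a balanced binary response, $D_Y(\alpha)=0$ once $\alpha\ge\log2$. By Corollary 3(b), about $n\log2/\log(p/n)$ irrelevant predictors and a flexible link then fit arbitrarily well.

**Example 3.** Take independent standard normal predictors, $f(t)=t$, and coefficients of equal magnitude. Then $\mathcal I(A)=\frac12\log\{1+|A|/(s\sigma^2)\}$, so

$$n_\eta=\frac{2s\log(p/s)}{\log(1+\sigma^{-2})}.$$

This is the all-or-nothing threshold of linear regression [18]. Theorem 4(a) reaches it without knowing that the link is linear.

## 5. Conclusion

Under (A1)–(A4), the global minimum of a concave-penalized single index fit is given by a one-dimensional control problem. The optimal use of the irrelevant predictors can be found by screening, and the effect of SICA on selection depends on $aK$.

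The results have three limitations. Algorithm 1 takes $\beta$ as an input, so it is not an efficient method for finding the relevant predictors. Theorem 4 bounds the number of selection errors and does not assert exact sign recovery. Finally, the irrelevant predictors are assumed independent. It would be useful to find the corresponding control problem for correlated designs.

## Supplementary Material

Below, $C$ denotes a constant that may change from line to line. It never depends on $n$, or on the small parameters $\epsilon$ and $\kappa$ of Section S.2.

### S.1. Preliminaries

Concavity gives

$$\rho(1)\min(b,1)\le\rho(b)\le\rho(1)(1+b),\qquad\rho(cb)\le\max(c,1)\rho(b).$$

The function $\psi$ is the perspective of the concave function $x\mapsto\rho(\sqrt x)$, so it is concave. Being nonnegative, it is also nondecreasing and subadditive. Since $\psi(e)\le\rho(1)(e+\sqrt e)$, the cost $J$ is continuous in $L^2(dt\times\mathbb P)$. Since $\psi(e)\ge\rho(1)\sqrt e$ for $e\ge1$, we have $\|Z\|_{L^2}\le\sqrt T+T+J(u)/\rho(1)$.

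For $g\in\mathcal G_K$,

$$|\ell(\nu,g)^{1/2}-\ell(\nu',g)^{1/2}|\le(1+K)\,d_2(\nu,\nu'). \tag{4}$$

We use two operations on controls.

*Transfer.* A control started from $\pi$ can be started from any $\pi'$ with the same $Z$ and $J$. Adjoin to $\mathcal F_0$ a variable $W'\sim\pi'$, generated from $W$ and independent randomness, such that $\|W-W'\|_{L^2}=d_2(\pi,\pi')$.

*Scaling.* For $c>0$, the Brownian motion $cB_{t/c^2}$ and the drift $u_{t/c^2}/c$ give a control with horizon $c^2T$, endpoint $cZ$, and cost at most $\max(c,1)J(u)$.

If $k/m\to\kappa>0$, the number of sets of at most $k$ columns is bounded by

$$(ep/k)^k=\exp\{(\kappa/2+o(1))n\}. \tag{5}$$

The number of sets of $r$ columns is $e^{o(n)}$.

Consider a finite family $\mathcal A$ of arrays $(F_i)_{i\le n}$, each with independent entries. By Markov's inequality and a union bound, with probability tending to one every array satisfies

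$$\frac1n\sum_iF_i\le\frac1n\sum_i\log Ee^{F_i}+\frac{\log|\mathcal A|}{n}+n^{-1/2}. \tag{6}$$

The next lemma is Föllmer's theorem [8], applied conditionally on $W$. See also [11, Proposition 1 and Theorem 2].

**Lemma 5.** *(i) Every control satisfies $\mathrm{KL}(\operatorname{Law}(W,Z)\,\|\,\pi\otimes N(0,T))\le\frac12E\int_0^Tu_t^2dt$.*

*(ii) Let $Q$ be a law on $\mathbb R^2\times C[0,T]$ with first marginal $\pi$ and finite entropy relative to the product of $\pi$ and Wiener measure. Under $Q$, the path is $B_t+\int_0^tu$ for a control started from $\pi$. For each $t$, the relative entropy of $W$ and the path up to time $t$ equals $\frac12E\int_0^tu^2$.*

**Lemma 6.** *Fix $M$, and let $\Theta=\{\theta:\|\theta\|_2^2+P(\theta)\le M\}$. For every sufficiently small $\epsilon>0$, with probability tending to one, each $\theta\in\Theta$ has an approximation $\tilde\theta\in(\epsilon/\sqrt m)\mathbb Z^p$ such that*

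$$\|\tilde\theta-\theta\|_2^2+\|\mathbf X(\tilde\theta-\theta)\|_n^2\le\sqrt\epsilon,\qquad P(\tilde\theta_{S^c})\le P(\theta_{S^c})+\epsilon^{1/4}. \tag{7}$$

*Also, $\sup_{\theta\in\Theta}\|\mathbf X\theta\|_n\le C$ with probability tending to one.*

*Proof.* By (6) and $\log p=o(n)$, all columns have $\|\cdot\|_n$-norm at most $C$ with probability tending to one. Fix such data. Round each $\theta_j$ to one of its two neighboring lattice points, independently and without bias. The variance of the $j$th rounding is at most $(\epsilon/m)\min(1,\sqrt m|\theta_j|)$, and these variances sum to at most $\epsilon M/\rho(1)$. Hence the first inequality in (7) fails with probability at most $C\sqrt\epsilon$.

By Jensen's inequality, $EP(\tilde\theta_{S^c})\le P(\theta_{S^c})$. The second inequality therefore holds with probability at least $\epsilon^{1/4}/(M+1)$. For small $\epsilon$, some rounding satisfies both.

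Such a $\tilde\theta$ has at most $(M+1)m/\rho(\epsilon)$ nonzero entries outside $S$. In dimension $d$, there are at most $2^{2d+N}$ integer vectors of squared norm at most $N$. Consequently, for fixed $\epsilon$,

$$\text{a support of size }O(m)\text{ carries }e^{O(m)}=e^{o(n)}\text{ lattice vectors of bounded norm.} \tag{8}$$

For the last assertion, fix one admissible $\epsilon$. By (5) and (8), there are $e^{O(n)}$ possible vectors $\tilde\theta$. Apply (6) to $F_i=(x_i^\top\tilde\theta)^2/C$, and then use (7). ∎

### S.2. Proof of Theorem 1(a)

Fix small $\epsilon,\kappa\in(0,1)$, to be chosen in terms of $M,K,\eta$. Put $k=\lceil\kappa m\rceil$ and $D=\lceil(M+1)/(\kappa\rho(\epsilon))\rceil$.

*Step 1: a uniform inequality.* For $0\le j\le D$, consider tuples $(b,v_1,\dots,v_j)$ of lattice vectors of norm at most $\sqrt M+1$. Here $b$ is supported on $S$ and at most $r$ other coordinates, and each $v_l$ is $k$-sparse. By (5) and (8), there are at most $\exp\{(j\kappa/2+o(1))n\}$ tuples. For any bounded continuous $\varphi$, inequality (6) gives, uniformly over them,

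$$\frac1n\sum_i\varphi(y_i,x_i^\top b,x_i^\top v_1,\dots,x_i^\top v_j)-\log Ee^{\varphi(Y,X^\top b,X^\top v_1,\dots,X^\top v_j)}\le\frac{j\kappa}2+o(1). \tag{9}$$

In each dimension, choose a countable family of such functions whose bounded pointwise limits include all bounded continuous functions. A diagonal argument gives events $E_n$, of probability tending to one, on which (9) holds for each member of these families once $n$ is large. We include in $E_n$ the bound $\|y\|_n\le C$ and the conclusions of Lemma 6, both for $M$ and for a larger constant that covers all subvectors of $\tilde\theta$.

We show that the assertion holds throughout $E_n$ for large $n$. Otherwise, there are outcomes in $E_n$ and vectors $\theta=\theta_n$ for which it fails along a subsequence. We fix these and pass to further subsequences without comment.

*Step 2: entropy constraints.* Take $\tilde\theta$ from Lemma 6. Let $b$ be its restriction to $S$ together with its $r$ largest coordinates outside $S$. Sort the remaining nonzero coordinates by decreasing magnitude, and cut them into consecutive blocks $v_1,\dots,v_D$ of size $k$, padding with zeros. Then $\|v_l\|_\infty\le(\sqrt M+1)/\sqrt r\to0$.

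We may assume that:

- $\|v_l\|_2^2\to t_l$, where $t_1\ge\dots\ge t_D\ge0$;
- the population law of $(Y,X^\top b)$ converges to some $\pi$, and the convergence is in $d_2$ because fourth moments are bounded;
- the empirical law of $(y_i,x_i^\top b,x_i^\top v_1,\dots,x_i^\top v_D)$ converges weakly to some $\nu$.

The blocks have disjoint supports outside $S$ and outside the support of $b$. By independence and Lindeberg's theorem, the population law of $(Y,X^\top b,X^\top v_1,\dots,X^\top v_j)$ converges to

$$\pi_j=\pi\otimes N(0,t_1)\otimes\dots\otimes N(0,t_j).$$

Let $\nu_j$ be the corresponding marginal of $\nu$. Pass to the limit in (9), and use the variational formula for relative entropy [5, Lemma 6.2.13]. This gives

$$2\,\mathrm{KL}(\nu_j\|\pi_j)\le j\kappa,\qquad j=0,\dots,D. \tag{10}$$

In particular $\nu_0=\pi$. A coordinate with $t_l=0$ vanishes $\nu$-almost surely, so we discard these coordinates and assume that all $t_l>0$. If none remain, we use the control with $T=0$.

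*Step 3: the control.* Put $T=\sum_lt_l$, and divide $[0,T]$ into consecutive intervals $I_l$ of lengths $t_l$. Tilt the product of $\pi$ and Wiener measure by the density $d\nu/d\pi_D$, evaluated at $W$ and the increments over these intervals. Lemma 5(ii) gives a control for which $W$ and the increments have law $\nu$.

Up to the end of $I_j$, the density of the tilted law is $d\nu_j/d\pi_j$. Writing $\mathcal E_l=\int_{I_l}Eu_t^2dt$, we conclude from (10) that

$$\mathcal E_1+\dots+\mathcal E_j\le j\kappa\qquad\text{for all }j. \tag{11}$$

*Step 4: its cost.* Let $\tau_l$ be the right derivative of $\psi$ at $\kappa/t_l$. The $t_l$ decrease and $\psi$ is concave, so $\tau_1\ge\dots\ge\tau_D\ge0$. Bounding $\psi$ by its tangent on each interval gives

$$J(u)\le\sum_lt_l\,\psi(\kappa/t_l)+\sum_l\tau_l(\mathcal E_l-\kappa).$$

With $\tau_{D+1}=0$, the last sum equals $\sum_j(\tau_j-\tau_{j+1})\sum_{l\le j}(\mathcal E_l-\kappa)$. It is nonpositive by (11). Hence

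$$J(u)\le\sum_l\kappa\,\rho\big(\sqrt{t_l/\kappa}\big).$$

The first term is at most $C\sqrt\kappa$. For $l\ge2$, each of the $k$ entries of $v_{l-1}$ has magnitude at least $\|v_l\|_2/\sqrt k$. The $l$th term is therefore at most $\liminf P(v_{l-1})$, and

$$J(u)\le\sum_lP(v_l)+C\sqrt\kappa+o(1). \tag{12}$$

*Step 5: the pair.* Set $\beta_S=\theta_S$, and place the entries of $b$ outside $S$ in coordinates $s+1,\dots,s+r$. By exchangeability and (7), the law of $(Y,X^\top\beta)$ is within $C\epsilon^{1/4}+o(1)$ of $\pi$ in $d_2$. Transfer the control to this law. By (7) and (12), the norm and penalty assertions hold with error $C(\epsilon^{1/4}+\sqrt\kappa)+o(1)$.

Let $\nu^*$ be the law of $(Y,U+Z)$ before the transfer. It is the weak limit of $\hat\nu_{\tilde\theta}$. Second moments are bounded, so the convergence also holds in $d_1$. Furthermore,

$$\limsup_n\,\sup_{g\in\mathcal G_K}\{\ell(\nu^*,g)-\ell(\hat\nu_{\tilde\theta},g)\}\le0 .$$

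Indeed, any sequence $g_n\in\mathcal G_K$ has a subsequence converging locally uniformly to some $g$. Along it, $\ell(\nu^*,g_n)\to\ell(\nu^*,g)\le\liminf\ell(\hat\nu_{\tilde\theta},g_n)$, by dominated convergence and lower semicontinuity.

Both $d_2(\nu^*,\nu_{\beta,u})$ and $d_2(\hat\nu_{\tilde\theta},\hat\nu_\theta)$ are at most $C\epsilon^{1/4}+o(1)$. Together with (4) and $\|\mathbf X\theta\|_n\le C$, this gives the two remaining assertions with error $C\epsilon^{1/4}+o(1)$. For small $\epsilon$ and $\kappa$, all errors are below $\eta$, a contradiction. ∎

### S.3. Proof of Theorem 1(b)

If $T=0$, take $v=0$ and use the law of large numbers. Assume $T>0$.

*Step 1: reduction to step controls.* Approximate $u$ in $L^2(dt\times\mathbb P)$ by a bounded adapted process that equals $u_l$ on the $l$th interval of a uniform grid. Let $G_l$ be the normalized Brownian increments. Each $G_l$ is independent of the earlier terms in the sequence $(W,u_1,G_1,u_2,G_2,\dots)$.

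Split one uniform variable $\xi$ into independent uniforms, and use them to generate each $u_l$ from its conditional law given the earlier terms. This preserves the joint law and makes $u_l$ a bounded measurable function of $(W,\xi,G_1,\dots,G_{l-1})$. Approximate these functions in $L^2$ by bounded Lipschitz functions that are not almost surely zero. Recursively, $G_l$ is then a Lipschitz function of $H_l$, so we have a step control. The changes in $J$, and in the law of $(W,Z)$ under $d_2$, are arbitrarily small.

For a step control, the algorithm gives $\|v\|_2^2=T$ and

$$P(v)=\sum_l\frac{k_l}{m}\,\rho\big(\sqrt{m\delta/k_l}\big)\longrightarrow\delta\sum_l\psi(e_l)=J.$$

It remains to show that, after round $l$, the empirical law of the $w_i$ converges in $d_2$, in probability, to the law of $H_l$. For $l=0$ this is the law of large numbers, since fourth moments are bounded.

Assume the claim for $l-1$, and condition on $y$, the $\xi_i$ and all columns used so far. By passing to subsequences, we may treat the $w_i$ as deterministic with convergent empirical law. Drop the index $l$ from $\phi_l,e_l,k_l$. The $c_i$ are bounded, $\|c\|_n^2\to e$, and $k/m\to\delta e$.

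*Step 2: the selected scores.* For a column in the current pool, let $\Sigma=\sum_ic_ix_{ij}/\|c\|_2$. Since $\sqrt L\max_i|c_i|/\|c\|_2\to0$, a Taylor expansion gives

$$L^{-1}\log Ee^{t\sqrt L\,\Sigma}\to t^2/2\qquad\text{for every }t.$$

By the Gärtner–Ellis theorem [5, Theorem 2.3.6], for each $\epsilon\in(0,1)$,

$$\mathbb P\big(\Sigma>(1-\epsilon)\sqrt{2L}\big)=\exp\{-((1-\epsilon)^2+o(1))L\}.$$

The pool contains at least $ne^L/(2D)$ independent columns. With probability tending to one, more than $k$ of them exceed this level. Writing $z_i=k^{-1/2}\sum_{j\in A_l}x_{ij}$, we get $n^{-1}\sum_ic_iz_i\ge(1-\epsilon)\sqrt{k/m}\,\|c\|_n$. As $\epsilon$ is arbitrary,

$$\frac1n\sum_i\Big(\sqrt\delta\,c_iz_i-\frac\delta2c_i^2\Big)\ge\frac{\delta e}2-o_p(1). \tag{13}$$

*Step 3: the selected columns.* The right side of (13) uses all the entropy allowed by (5), and this determines the distribution of the $z_i$. Let $\chi(w,z)$ be bounded and Lipschitz, or let $\chi(w,z)=z^2$. For small $|t|$, apply (6), over all $k$-subsets of the pool, to

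$$F_i=\sqrt\delta\,c_iz_i-\frac\delta2c_i^2+t\chi(w_i,z_i).$$

For a fixed subset, $z_i$ is a normalized sum of $k$ i.i.d. variables and is uniformly sub-Gaussian. Thus $\log Ee^{F_i}$ is a uniformly bounded function of $w_i$. By the central limit theorem and uniform integrability, this function converges locally uniformly to

$$\Lambda_t(w)=\log E\exp\{t\chi(w,\sqrt\delta\,\phi(w)+G)\}.$$

Subtract (13) from (6). The two terms $\delta e/2$ cancel, and the selected subset satisfies

$$\frac tn\sum_i\chi(w_i,z_i)\le E\Lambda_t(H_{l-1})+o_p(1)=tE\chi(H_l)+O(t^2)+o_p(1).$$

Using both signs of $t$ and letting $t\to0$ shows that $n^{-1}\sum_i\chi(w_i,z_i)\to E\chi(H_l)$ in probability. This gives weak convergence and convergence of second moments, hence convergence in $d_2$. ∎

### S.4. Proof of Theorem 2

Taking the first coordinate vector shows that $\mathcal R_n$ is bounded, and that $\inf R$ is bounded by a constant with probability tending to one. Apply Theorem 1(a) to $\hat\theta$, with $\eta\to0$ slowly. The resulting pair has $\beta_S=\hat\theta_S$, $\|\beta\|_2^2+T=1+o_p(1)$ and $d_1(\hat\nu_{\hat\theta},\nu_{\beta,u})=o_p(1)$. Its value with $\hat g$ is at most $\inf R+o_p(1)$.

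Scale $\beta$ and the control by a common factor $1+o_p(1)$ to meet the constraint exactly. By Section S.1, this increases the value by at most $o_p(1)$. The value of the pair thus lies between $\mathcal R_n-o_p(1)$ and $\inf R+o_p(1)$. It remains to prove $\inf R\le\mathcal R_n+o_p(1)$.

Choose $(\beta_n,u_n,g_n)$ with value at most $\mathcal R_n+1/n$. Every subsequence has a further subsequence along which $\mathcal R_n$, $\|\beta_n\|_2$ and $P(\beta_n)$ converge, and the law of $(Y,X^\top\beta_n)$ converges in $d_2$ to some $\pi$. Fix a large index $n_0$ in it, and transfer $u_{n_0}$ to $\pi$.

Apply Theorem 1(b) to this fixed control and the sequence $\beta_n$. Normalize $\beta_n+v$ and use the link $g_{n_0}$. By (4), with probability tending to one the resulting objective exceeds $\lim\mathcal R_n$ by at most an amount that vanishes as $n_0\to\infty$ and $\eta\to0$. ∎

### S.5. Proof of Corollary 3

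Take $\rho=\rho_0$, so that $P(\theta)=\|\theta\|_0/m$ and $J(u)=E\int u_t^2dt$. For $\theta\in\Theta_k$, Theorem 1(a), Lemma 5(i) and the data processing inequality give a pair with

$$\mathrm{KL}\big(\nu_{\beta,u}\,\|\,\pi_Y\otimes\operatorname{Law}(X^\top\beta+B_T)\big)\le\alpha+o_p(1). \tag{14}$$

For Gaussian predictors, the second factor is $N(0,1+o_p(1))$. Lower semicontinuity of relative entropy proves necessity in (a).

For any predictors, (14) bounds the mutual information under $\nu_{\beta,u}$ by $\alpha+o_p(1)$. The function $D_Y$ is convex and hence continuous at $\alpha$. The loss inequality in Theorem 1(a) then gives the lower bound in (b).

For sufficiency in (a), mix $\nu$ with a small amount of $\pi_Y\otimes N(0,1)$, so that its relative entropy is strictly below $\alpha$. Tilting the endpoint of a Brownian path and applying Lemma 5(ii) realizes this law with $\beta=0$, $T=1$ and $J<2\alpha$. Theorem 1(b) gives an element of $\Theta_k$ with any prescribed accuracy, and a diagonal argument gives convergence. This part does not use Gaussianity.

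For the upper bound in (b), choose $\hat Y$ with $I(Y;\hat Y)<\alpha$ and distortion close to $D_Y(\alpha)$. The randomized quantile transform writes $\hat Y=q(Z)$, where $Z\sim N(0,1)$ depends on $Y$ only through $\hat Y$. The law of $(Y,Z)$ has relative entropy $I(Y;\hat Y)$ with respect to $\pi_Y\otimes N(0,1)$. It can therefore be approximated in $d_2$ as above. Finally, approximate $q$ in $L^2(N(0,1))$ by a Lipschitz function. ∎

### S.6. Proof of Theorem 4

Since $s\asymp m$, we have $\log(p/s)\sim L$. Write $h$ for differential entropy.

*Part (a).* We first prove an inequality. Suppose $\beta_A=0$ for some $A\subset S$. Then every pair $(\beta,u)$ and every link $g$ satisfy

$$\ell(\nu_{\beta,u},g)+\sigma^2E\int_0^Tu_t^2dt\ge\sigma^2+2\sigma^2\mathcal I(A). \tag{15}$$

Let $q(\cdot\mid U)$ be the conditional density of $g(U+\sqrt T\,G)+\sigma G'$, with independent standard normal $G$ and $G'$. By Lemma 5(i) and the variational formula for entropy, applied conditionally on $(Y,U)$, the left side of (15) is at least

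$$-2\sigma^2E\log\{\sqrt{2\pi}\,\sigma\,q(Y\mid U)\}.$$

Gibbs' inequality and data processing give

$$-E\log q(Y\mid U)\ge h(Y\mid U)\ge h(Y\mid X_{S\setminus A})=\mathcal I(A)+\tfrac12\log(2\pi e\sigma^2),$$

which proves (15).

Put $\epsilon=\sqrt{aK}$, $b_0=\sqrt{a/K}$ and $\mu'=\mu/(1+\epsilon)$. Then $Kb_0=\epsilon$, $a\le\epsilon$, and $\rho(b)\ge\mu'$ for $b>b_0$. Let $A=S\setminus\hat S$, $Q=P(\hat\theta_{S^c})$ and $\hat\ell=\ell(\hat\nu_{\hat\theta},\hat g)$. Comparison with $(\theta_0,f)$ gives

$$\hat\ell+\mu'\frac{s-|A|}{m}+Q\le\sigma^2+\mu(1+a)\frac sm+o_p(1). \tag{16}$$

Theorem 1(a) provides a pair with $\beta_S=\hat\theta_S$, $J(u)\le Q+o_p(1)$ and $\ell(\nu_{\beta,u},\hat g)\le\hat\ell+o_p(1)$.

If $a>0$, we modify this pair. Set $\beta_A=0$, which changes $U$ by at most $Cb_0$ in $L^2$. Also delete the drift at all times when $Eu_t^2>b_0^{-2}$. For $e>b_0^{-2}$, concavity gives $\psi(e)\ge\mu'\sqrt e/b_0$, so the deletion changes $Z$ by at most $b_0J(u)/\mu'$ in $L^2$. By (16), the loss and the cost are bounded independently of $K$. The two changes therefore increase the loss by at most $CKb_0=C\epsilon$.

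At the remaining times, $\psi(e)\ge\mu'e$, so the remaining drift has energy at most $J(u)/\mu'$. If $a=0$, the same conclusions hold without modification. Applying (15) gives

$$\hat\ell\ge\sigma^2+2\sigma^2\mathcal I(A)-\frac{\sigma^2}{\mu'}Q-C\epsilon-o_p(1).$$

Together with (16), this yields

$$2\sigma^2\mathcal I(A)-\mu\frac{|A|}m+\Big(1-\frac{\sigma^2}{\mu'}\Big)Q\le C\epsilon+o_p(1).$$

For small $\epsilon$, the coefficient of $Q$ is bounded away from zero. If $|A|\ge\eta s$, then $2\mathcal I(A)\ge(1+\gamma+o(1))|A|/m$, so the first two terms together are at least a positive multiple of $|A|/m$. If $|A|<\eta s$, they are at least $-\mu\eta s/m$. In both cases,

$$|A|/m+Q\le C(\eta+\epsilon)+o_p(1).$$

Finally, $|\hat S\setminus S|\le mQ/\mu'$.

*Part (b).* This is the usual Fano argument, as in [19]. Let $A$ attain the maximum in $n_\eta$, and reveal the positions of the coefficients in $S\setminus A$. The remaining support is uniform over a family of logarithmic size at least $(1-o(1))|A|\log(p/s)$.

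The design is independent of the permutation. The mutual information between the remaining support and the data is therefore at most

$$n\{h(Y\mid X_{S\setminus A})-h(\varepsilon)\}=n\,\mathcal I(A).$$

At most $\exp\{(\gamma\eta/2+o(1))s\log(p/s)\}$ supports lie within $\gamma\eta s/2$ errors of a given set. If the selector succeeds with probability tending to one, Fano's inequality gives

$$n\,\mathcal I(A)\ge(1-\gamma/2-o(1))\,|A|\log(p/s).$$

This contradicts $n\le(1-\gamma)n_\eta$.

*Part (c).* Choose $A_0$, depending only on $\eta$ and $C_0$, such that $E(|Y|-A_0)_+^2\le\eta/2$. Let $g$ be the triangular wave with amplitude $A_0$, slopes $\pm K$ and $g(0)=0$. Every real number is within $2A_0/K$ of a point where $g$ equals any prescribed value in $[-A_0,A_0]$.

Let $\beta$ be $\sqrt{1-T}$ times the first coordinate vector, so that $P(\beta)\to0$. Let $\Delta$ be the displacement from $U$ to a nearest point where $g$ equals $Y$ truncated to $[-A_0,A_0]$. Use the constant drift $u=\Delta/T$. Since $\psi(e)\le\rho'(0+)\sqrt e$, its cost is at most $2A_0\rho'(0+)/K$. Its loss is at most $(\sqrt{\eta/2}+K\sqrt T)^2$. Letting $T\to0$ and applying Theorem 2 gives

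$$\ell(\hat\nu_{\hat\theta},\hat g)+P(\hat\theta)\le\eta/2+2A_0\rho'(0+)/K+o_p(1).$$

With probability tending to one, either the loss is at most $\eta$ or $P(\hat\theta)\le2A_0\rho'(0+)/K$.

In the second case, put $b=\sqrt{m/s}$ and $t=s^{-1}\sum_{j\in S}\min(\sqrt s\,|\hat\theta_j|,1)$. Concavity gives $P(\hat\theta)\ge t\rho(b)/b^2$, and $\rho'(0+)/\rho(b)=1/b+1/a$. Hence

$$t\le\frac{2A_0}{K}\Big(b+\frac{b^2}{a}\Big)\le2A_0(\sqrt c+c).$$

At most $ts$ coordinates in $S$ have $\sqrt s\,|\hat\theta_j|>1$. The Cauchy–Schwarz inequality then gives $|\hat\theta^\top\theta_0|\le t+\sqrt t$, which is at most $\eta$ when $c$ is small. ∎
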